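\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Transport Monte Carlo with Few Maps:\\ Sharp Component Counts\\ for Posterior Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:}
Transport Monte Carlo produces independent draws from an approximate posterior by applying one of $K$ location-scale maps, chosen at random, to a uniform vector. Its existing guarantee is that the error can be made to vanish as $K\to\infty$, with no rate. In this article, we study the smallest $K$ that achieves total variation error $\eps$, and determine it up to an additive constant for every log-concave posterior. The count is $\log^*(1/\eps)+\mathcal O(1)$ for normal distributions and their finite mixtures, where $\log^*$ is the iterated logarithm. For a $p$-variate $t$ distribution with $\nu$ degrees of freedom, it is $\log\log(1/\eps)/\log(1+\nu/p)+\mathcal O(1)$. For well-conditioned targets, the additive constant in the upper bound is at most exponential in $p$. Such growth is unavoidable, and we identify its exact exponent for every target with independent and identically distributed coordinates. Like the original total variation guarantee, these counts allow arbitrary mixture weights. For the logistic weights used in practice, we prove consistency for every density, with an explicit error bound.

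\section{Introduction}

Bayesian inference usually requires samples from a distribution that is known only up to a constant. One alternative to running a Markov chain is to learn a transformation that turns simple random numbers into posterior draws. \cite{elmoselhy} did this with a monotone map, and normalizing flows \citep{rezende} do it with invertible neural networks. For any such method, a basic question is how large the transformation must be to reach a given accuracy.

\cite{duan} proposed Transport Monte Carlo (TMC), in which the single map is replaced by a random choice among $K$ location-scale changes of a uniform vector. The supporting theory is qualitative. Theorem 3 of that article states that, with unrestricted mixture weights, the total variation error of the transport plan can be sent to zero as $K\to\infty$. Its Theorem 2 states that the sampled density can converge almost everywhere to any posterior density with finitely many discontinuities. Neither result says how many maps are needed.

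Several related constructions have appeared. \cite{dif} developed TMC into discretely indexed flows with flexible weight functions. \cite{mixflows} averaged the iterates of an ergodic map and proved convergence in total variation. \cite{li2025} used optimal transport maps, and remarked that location-scale components make complex targets costly to represent. We are not aware of a rate or a lower bound in $K$ for TMC in this literature. The closest quantitative result that we know comes from quantization: \cite{lingli} used $K$ translations to change one uniform distribution into another, with error $\mathcal O(1/K)$. In geometry, measurable circle squaring \citep{gmp,marksunger} gives exact finite dissections between bounded sets with small boundaries. Both results concern bounded sets, and we return to them in Section 4.

We replace the limit $K\to\infty$ by matching upper and lower bounds. The answer is very different from what a histogram would suggest. A fixed number of maps transports the bulk of the posterior with no error, and the same maps can cancel any small and regular disturbance coming from the tails. Each further map can therefore be spent on a very large region. For a normal target, the best error with $K$ maps is the reciprocal of a tower of exponentials of height $K+\mathcal O(1)$. Dimension, by contrast, is expensive: for a non-uniform product target, even a fixed error requires exponentially many maps.

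Section 2 defines the plans and their errors. Section 3 states the results, Section 4 compares them with dissection methods, and Section 5 discusses their limits. The supplementary materials contain all the proofs.

\section{Random Transport with Finitely Many Maps}

\subsection{The Plan and the Sampler}

Let $\Pi(\theta)=\Pi(\theta;y)$ be a Borel probability density on $\R^p$, and let $Q=[0,1)^p$. A location-scale map has the form $T(\beta)=s\odot\beta+m$, with $s\in(0,\infty)^p$, $m\in\R^p$ and $\odot$ the element-wise product. We call its image $C=T(Q)$ a box, and write $|C|$ for the volume and $u_C=1_C/|C|$ for the uniform density. The norm $\|\cdot\|$ without a subscript is the maximum norm.

A {\em plan of size $K$} consists of location-scale maps $T_1,\ldots,T_K$, with boxes $C_1,\ldots,C_K$, and Borel weights $w_k(\theta)\ge0$ that sum to one. If $\theta\sim\Pi$ and $\beta=T_k^{-1}(\theta)$ with probability $w_k(\theta)$, then $\beta$ has density
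\begin{equation}\label{eq:r}
r(\beta)=\sum_{k=1}^K |C_k|\,w_k\{T_k(\beta)\}\,\Pi\{T_k(\beta)\},\qquad \beta\in\R^p.
\end{equation}
Let $v_k(\beta)$ be the $k$th term of \eqref{eq:r} divided by $r(\beta)$; where $r=0$, we put all the weight on $k=1$. The TMC sampler draws $\beta\sim u_Q$ and returns $T_k(\beta)$ with probability $v_k(\beta)$. Its output has density
\begin{equation}\label{eq:q}
q(\theta)=\sum_{k=1}^K v_k\{T_k^{-1}(\theta)\}\,u_{C_k}(\theta)\le\sum_{k=1}^K u_{C_k}(\theta).
\end{equation}

\subsection{Counting the Components}

One Markov kernel takes $r$ to $\Pi$ and $u_Q$ to $q$. Hence the total variation distances satisfy
\[
\TV(q,\Pi)\le \TV(r,u_Q)=\int_Q(1-r)_+ .
\]
The right-hand side is the error in Theorem 3 of \cite{duan}. We define
\[
K(\eps)=\min\{K:\text{some plan of size $K$ has }\TV(r,u_Q)\le\eps\}.
\]
In this notation, that theorem says that $K(\eps)<\infty$ for $\eps>0$. A location-scale change of the target does not alter $K(\eps)$.

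\begin{remark}[Other error criteria]
We prove every lower bound in Theorems \ref{thm:exact}, \ref{thm:sharp} and \ref{thm:exponent} under the weaker requirement $\TV(q,\Pi)\le\eps$. The plans constructed for Theorems \ref{thm:exact}--\ref{thm:uniform} have the stronger property that $r\ge1-\eps$ almost everywhere on $Q$. This gives $q\le\Pi/(1-\eps)$, and it bounds the divergence $\KL(u_Q\|r)$ used to train TMC by $-\log(1-\eps)$.
\end{remark}

\section{Theoretic Study}

A small example shows why no discretization error is needed. Take $\Pi(\theta)=2(1+\theta)/3$ on $[0,1)$. Draw a uniform $\beta$ and return
\[
\beta,\qquad \beta/2,\qquad (\beta+1)/2
\]
with probabilities $2(1-\beta)/3$, $\beta/3$ and $(\beta+1)/3$. The first map contributes the density $2(1-\theta)/3$, and the other two together contribute $4\theta/3$. The sum is exactly $\Pi$. Seen from the side of $\theta$, part of the mass stays in place and the rest goes through the doubling map $\theta\mapsto2\theta \bmod 1$. The split is chosen so that the two departures from uniformity cancel.

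To make this work in general, we need a mild measure of regularity. For $\gamma\ge1$, let
\[
V_\gamma(g)=\sup\Big\{\sum_{i=1}^n|g(x_i)-g(x_{i-1})|^\gamma\Big\}^{1/\gamma},
\]
where the supremum is over all finite sequences $x_0,\ldots,x_n$ lying in order on a line parallel to a coordinate axis. A function that is $\alpha$-H\"older on a box and zero elsewhere has $V_{1/\alpha}<\infty$. A log-concave density has $V_1(\Pi)\le2\sup\Pi$.

\begin{theorem}\label{thm:exact}
Suppose that $\Pi=\sum_{n\ge0}f_n$, where each $f_n\ge0$ is Borel and vanishes outside a box $B_n$, and that $\sum_n|B_n|V_\gamma(f_n)<\infty$ for some $\gamma\ge1$. Then there is a $K_0<\infty$ such that, for every $N\ge0$,
\[
K\Big(\sum_{n>N}\int f_n\Big)\le K_0+N .
\]
If $V_\gamma(\Pi)<\infty$, then $K(0)$ is finite if and only if $\Pi$ has bounded support. When such a $\Pi$ vanishes outside a box $B$,
\[
K(0)\le(2p+1)\big\lceil\{8\gamma p\,|B|\,V_\gamma(\Pi)\}^\gamma\big\rceil^p .
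\]
\end{theorem}

Some regularity is necessary for exactness. If $\Pi$ is uniform on a compact nowhere dense set of positive volume, then for every finite plan $r$ vanishes on a nonempty open subset of $Q$.

Theorem \ref{thm:exact} charges a single map for each additional piece $f_n$. Our main result shows that, for suitably chosen pieces, no plan can save more than a constant number of maps. Let $t_0=1$, $t_{n+1}=\exp(t_n)$ and $\log^*x=\min\{n:t_n\ge x\}$.

\begin{theorem}\label{thm:sharp}
The following hold as $\eps\to0$, with $\mathcal O(1)$ terms that depend only on $\Pi$.
\begin{enumerate}
\item[(a)] Let $\Pi$ be log-concave. If its support is bounded, then $K(\eps)\le K(0)<\infty$. Otherwise, place the origin in the interior of the support and put $\Phi(R)=1/\sup_{\|\theta\|\ge R}\Pi(\theta)$. Choose $R_0>0$ such that $\Phi(R)\ge4R$ for all $R\ge R_0$, and let $R_{n+1}=\Phi(R_n)$. Then
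\[
K(\eps)=\min\{n:R_n\ge1/\eps\}+\mathcal O(1).
\]
\item[(b)] Let $\Pi$ be continuously differentiable, and suppose that for some $A,a,b>0$,
\[
\Pi(\theta)\ge A^{-1}\exp(-\|\theta\|^b),\qquad \Pi(\theta)+\|\nabla\Pi(\theta)\|\le A\exp(-\|\theta\|^a).
\]
Then
\[
K(\eps)=\log^*(1/\eps)+\mathcal O(1).
\]
\item[(c)] Let $\Pi$ be continuously differentiable, and suppose that for some $A,\nu>0$,
\[
A^{-1}\le(1+\|\theta\|)^{p+\nu}\,\Pi(\theta)\le A,\qquad \|\nabla\Pi(\theta)\|\le A(1+\|\theta\|)^{-p-\nu-1}.
\]
Then
\[
K(\eps)=\frac{\log\log(1/\eps)}{\log(1+\nu/p)}+\mathcal O(1).
\]
\end{enumerate}
\end{theorem}

The number $R_0$ in part (a) exists because a log-concave density decays at least exponentially. Part (b) allows multi-modal targets, and includes every finite mixture of non-degenerate normals. Part (c) includes the multivariate $t$ distributions.

The additive constants hide the dimension. The next theorem controls dimension and accuracy together.

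\begin{theorem}\label{thm:uniform}
For each $A\ge1$ there is a constant $D$, depending only on $A$, with the following property. If $\Pi$ is a continuously differentiable density on $\R^p$ with $\Pi(\theta)+\|\nabla\Pi(\theta)\|\le A^p\exp(-\|\theta\|_1)$, then
\[
K(\eps)\le D^p+\log^*(1/\eps)\qquad\text{for all }\eps\in(0,1).
\]
\end{theorem}

This covers posteriors with a bounded condition number. Indeed, if the mode is at zero and $I\preceq-\nabla^2\log\Pi\preceq\lambda I$, then
\[
\Pi(\theta)+\|\nabla\Pi(\theta)\|\le(1+\lambda\|\theta\|_2)\lambda^{p/2}e^{-\|\theta\|_2^2/2}\le2\lambda^{1+p/2}e^{-\|\theta\|_2^2/4}\le(2e\lambda^{3/2})^pe^{-\|\theta\|_1}.
\]

We next show that the exponential term is necessary. For a density $f$ on $\R$, consider all joint distributions of a pair $S=(m,s)\in\R\times(0,\infty)$ and a scalar $\beta$ such that $\beta\sim\text{Uniform}(0,1)$ and $\theta=s\beta+m\sim f$. With $I(\cdot\,;\cdot)$ the mutual information in nats, define
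\[
\mathcal R(f)=\inf\max\{I(S;\theta),I(S;\beta)\}\in[0,\infty],\qquad \rho(f)=\sup_C\int\sqrt{f\,u_C}.
\]
The infimum is over these joint distributions, and the supremum is over bounded intervals.

\begin{theorem}\label{thm:exponent}
Let $f$ be any density on $\R$, and let $K_p(\eps)$ be the count for $\Pi(\theta)=\prod_{j=1}^pf(\theta_j)$. For every $\eps\in(0,1)$,
\[
\lim_{p\to\infty}p^{-1}\log K_p(\eps)=\mathcal R(f).
\]
Moreover, every plan of size $K$ has $\TV(q,\Pi)\ge1-K\rho(f)^p$. Unless $f$ is uniform on an interval, $\rho(f)<1$, and hence $\mathcal R(f)\ge-\log\rho(f)>0$.
\end{theorem}

For the standard normal, $\rho(f)=\max_{x>0}(2\pi)^{1/4}x^{-1/2}\mathrm{erf}(x/2)\approx0.943$. With $p=1000$ and $K=100$, the output of every plan is thus at total variation distance more than $1-10^{-20}$ from the target.

Lastly, the algorithm of \cite{duan} uses logistic weights, $w_k(\theta)\propto b_k\exp(a_k^{\rm T}\theta)$, which the total variation guarantee in that article does not cover. We call such a plan logistic. Let $\omega(h)=\sup_{z\in Q}\int|\Pi(\theta+hz)-\Pi(\theta)|\,\mathrm d\theta$, which tends to zero with $h$ for every density.

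\begin{theorem}\label{thm:logistic}
Let $\Pi$ be any density on $\R^p$. For every integer $\ell\ge1$ and all $h,\delta>0$, some logistic plan of size $\ell^p$ has
\[
\TV(r,u_Q)\le\mathrm{pr}(\|\theta\|\ge\ell h/2)+\omega(h)+\delta .
\]
Consequently, there are logistic plans of sizes $K=1,2,\ldots$ along which $\TV(r,u_Q)\to0$ and $q\to\Pi$ almost everywhere. For a finite mixture of non-degenerate normals, logistic plans of size $K$ achieve $\TV(r,u_Q)\le c'\exp(-cK^{1/p})$, with $c,c'>0$ depending on $\Pi$.
\end{theorem}

Thus the conclusions of both Theorem 2 and Theorem 3 of \cite{duan} hold along one sequence of logistic plans, with no continuity assumption.

\section{Comparison with Dissection Methods}

A plan whose weights are zero or one cuts the target into pieces and moves each piece by one map, so it is natural to compare TMC with geometric dissections.

\cite{lingli} consider bounded sets $A$ and $S$ of equal volume, with boundaries of measure zero. Their Lemma 10 turns the uniform distribution on $S$ into the one on $A$ with countably many translations. With $K$ translations, its error is at most $|S-A|/(|S-A|+K|A|)$. Our upper bounds decay much faster, but they use rescaling and randomization, which that lemma does not.

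Building on \cite{laczkovich}, \cite{gmp} and \cite{marksunger} showed that finitely many translated measurable pieces suffice for bounded sets of equal positive volume whose boundaries have less than full upper box dimension. One can apply this in $\R^{p+1}$ to the region under the graph of $\Pi$, and then discard the last coordinate. The result is an exact finite plan for, say, a H\"older density on a box. We therefore do not claim the bare finiteness of $K(0)$ as new in that case. What Theorem \ref{thm:exact} adds is an elementary construction with an explicit size, and a constant $K_0$ that stays fixed while tail pieces are added at one map each. The second property is what leads to the sharp counts for unbounded targets.

Our proofs borrow several ideas. Removing a discrepancy by a convergent sum of corrections is in the spirit of the flows of \cite{marksunger}. The series we use is the classical solution of a coboundary equation by a transfer operator; see \cite{kac} and \cite{gordin}. Folding a density onto a lattice cell is standard in dithered quantization. The upper bound in Theorem \ref{thm:exponent} uses soft covering \citep{wyner,cuff} on both marginals, as in output-constrained source coding \citep{saldi}, where a maximum of two mutual informations also arises. The lower bound uses a change of measure by conditioning, as in \cite{tyagi}.

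\section{Discussion}

For regular targets, the number of maps in TMC is governed mainly by the dimension, and accuracy adds very little. This suggests that in low dimension, richer weight functions may be worth more than additional maps. In high dimension, Theorem \ref{thm:exponent} shows that no choice of weights can make a small plan accurate for a non-uniform product target. That statement concerns the joint distribution, and it does not rule out accurate low-dimensional marginals.

Our results describe what plans can represent. The weights behind Theorems \ref{thm:exact}--\ref{thm:uniform} involve integrals of $\Pi$ and an infinite series, and we do not claim that they can be computed or learned efficiently. All the lower bounds apply to logistic plans, but a wide gap separates them from Theorem \ref{thm:logistic}. The sharp rate for logistic weights remains open.

\newpage
\begin{center}{\LARGE\bf Supplementary Materials}\end{center}

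\subsection*{Folding and Exact Correction}

For nonnegative integrable functions $g$ and $g'$ on $\R^p$, write $g\to_Kg'$ if there are $g_k\ge0$ and location-scale maps $T_k$ such that, almost everywhere,
\[
g=\sum_{k=1}^Kg_k,\qquad g'=\sum_{k=1}^K|C_k|\,g_k\circ T_k .
\]
Functions on $Q$ are extended by zero in this relation. We use three rules.
\begin{enumerate}
\item If $g\to_Kg'$ and $h\to_{K'}h'$, then $g+h\to_{K+K'}g'+h'$.
\item If $g\to_Kg'\to_{K'}g''$, then $g\to_{KK'}g''$. Indeed, if the second step has pieces $g'_l$ and maps $T'_l$, use the pieces $g_k\cdot\{(g'_l/g')\circ T_k^{-1}\}$, with $0/0=0$, and the maps $T_k\circ T'_l$.
\item If $g\le\Pi$ and $g\to_KM1_Q$, then some plan of size $K$ has $r\ge M$ almost everywhere on $Q$, so that $K(1-M)\le K$. Indeed, add $\Pi-g$ to the first piece, and divide the pieces by $\Pi$ to obtain the weights.
\end{enumerate}

If $g$ vanishes outside disjoint boxes $C_1,\ldots,C_K$, its {\em fold} over these boxes is the function $g'=\sum_k|C_k|\,g\circ T_k$ on $Q$. The pieces $g1_{C_k}$ show that $g\to_Kg'$. Let $V^Q_\gamma$ be the seminorm defined like $V_\gamma$, using only points of $Q$. If $g$ vanishes outside a box $B$, and we fold it over the division of $B$ into $\ell$ equal parts along each axis, then
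\begin{equation}\label{eq:fold}
V_\gamma^Q(g')\le|B|\,\ell^{-1/\gamma}\,V_\gamma(g).
\end{equation}
To see this, note that the $\ell^p$ images of an axis-parallel segment in $Q$ form $\ell^{p-1}$ rows, each consisting of $\ell$ disjoint segments of one line. Within a row, the $\gamma$th powers of the variations of $g$ sum to at most $V_\gamma(g)^\gamma$. By H\"older's inequality, the variations sum to at most $\ell^{1-1/\gamma}V_\gamma(g)$. Summing over the rows and multiplying by $|B|\ell^{-p}$ gives \eqref{eq:fold}.

For a bounded Borel function $\phi$ on $Q$, let $E_j\phi$ be its average over the first $j$ coordinates, with $E_0\phi=\phi$. Put $\Delta_j\phi=E_{j-1}\phi-E_j\phi$, so that $\sum_{j=1}^p\Delta_j\phi=\phi-\int_Q\phi$. Define
\[
(L_j\phi)(\beta)=\frac12\sum_{i=0}^1\phi\Big(\beta_1,\ldots,\frac{\beta_j+i}{2},\ldots,\beta_p\Big),\qquad
\|\phi\|_*=\max_{j}\sum_{n\ge0}\sup_Q|L_j^n\Delta_j\phi| .
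\]
Write $\osc(\phi)=\sup_Q\phi-\inf_Q\phi$.

\begin{lemma}\label{lem:norm}
We have $\|\phi\|_*\le2\gamma V^Q_\gamma(\phi)$ and $\|\phi\|_*\le4\{\osc(\phi)V_1^Q(\phi)\}^{1/2}$.
\end{lemma}

\begin{proof}
Let $\psi$ be $\Delta_j\phi$ as a function of $\beta_j$, with the other coordinates fixed. Then $\int_0^1\psi=0$. Since $E_j\phi$ does not depend on $\beta_j$, Minkowski's inequality shows that the $\gamma$-variation of $\psi$ is at most $V_\gamma^Q(\phi)$. Therefore, by H\"older's inequality,
\[
|L_j^n\psi(x)|=\Big|\int_0^12^{-n}\sum_{i=0}^{2^n-1}\Big\{\psi\Big(\frac{x+i}{2^n}\Big)-\psi\Big(\frac{z+i}{2^n}\Big)\Big\}\mathrm dz\Big|\le2^{-n/\gamma}V_\gamma^Q(\phi).
\]
The first claim follows from $1-2^{-1/\gamma}\ge1/(2\gamma)$. We also have $|L_j^n\psi|\le\osc(\phi)$. For the second claim, take the geometric mean of the two bounds with $\gamma=1$, and use $\sum_{n\ge0}2^{-n/2}<4$.
\end{proof}

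\begin{lemma}\label{lem:correct}
Let $r_0,r_1\ge0$ be bounded Borel functions on $Q$, with $\int r_0\ge3/4$ and $\|r_0\|_*+\|r_1\|_*\le1/(4p)$. Put $M=\int(r_0+r_1)$. Then $r_0\to_{2p+1}M1_Q-r_1$.
\end{lemma}

\begin{proof}
On $Q$ we have $r_0\ge\int r_0-p\|r_0\|_*\ge1/2$. Let $\phi=r_0+r_1$, and define on $Q$
\[
h_j=\frac1{4p}+\sum_{n\ge0}L_j^n\Delta_j\phi .
\]
The series converges uniformly and $0\le h_j\le1/(2p)$, so $\sum_jh_j\le r_0$. Since $L_j$ fixes constants, $h_j-L_jh_j=\Delta_j\phi$.

Split $r_0$ into the piece $r_0-\sum_jh_j$ and the $2p$ pieces $h_j1(i/2\le\beta_j<(i+1)/2)$, for $i=0,1$. Use the identity map for the first piece. For the others, use the map that replaces $\beta_j$ by $(\beta_j+i)/2$. The resulting function vanishes outside $Q$, and on $Q$ it equals
\[
r_0-\sum_j(h_j-L_jh_j)=r_0-(\phi-M)=M-r_1. \qedhere
\]
\end{proof}

The correction acts on $r_0$ alone. Thus the number of maps used to produce $r_1$ is not multiplied by $2p+1$.

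\subsection*{Proof of Theorem \ref{thm:exact}}

\begin{proof}
Choose $n_0$ such that $F=\sum_{n\le n_0}f_n$ has integral at least $3/4$, and
\[
2\gamma\sum_{n>n_0}|B_n|V_\gamma(f_n)\le1/(8p).
\]
The function $F$ vanishes outside some box, and $V_\gamma(F)<\infty$. By \eqref{eq:fold} and Lemma \ref{lem:norm}, there is an $\ell$ for which its fold $r_0$ over $\ell^p$ boxes has $\|r_0\|_*\le1/(8p)$. Put $K_0=(2p+1)\ell^p$.

Let $N\ge n_0$. For $n_0<n\le N$, fold $f_n$ over the single box $B_n$, and let $r_1$ be the sum of these folds. Then $\|r_1\|_*\le1/(8p)$, by \eqref{eq:fold} with $\ell=1$ and Lemma \ref{lem:norm}. With $M=\sum_{n\le N}\int f_n$, Lemma \ref{lem:correct} and rule 2 give $F\to_{K_0}M1_Q-r_1$. By rule 1,
\[
\sum_{n\le N}f_n\to_{K_0+N-n_0}M1_Q,
\]
and rule 3 proves the first claim. For $N<n_0$, use the plan built for $N=n_0$.

If $\Pi$ vanishes outside $B$, take $F=\Pi$ and $r_1=0$. Lemma \ref{lem:correct} then applies once $2\gamma|B|\ell^{-1/\gamma}V_\gamma(\Pi)\le1/(4p)$, which gives the stated bound. Conversely, if $q=\Pi$ almost everywhere for a finite plan, then the support is bounded by \eqref{eq:q}.
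\end{proof}

\subsection*{Proof of Theorem \ref{thm:sharp}}

All three lower bounds come from the following lemma.

\begin{lemma}\label{lem:lower}
Let $x_0,x_1,\ldots$ be positive numbers such that, for all $n\ge0$,
\[
x_{n+1}\ge2x_n,\qquad |\{\theta:\Pi(\theta)\ge4/x_{n+1}\}|\ge nx_n+1.
\]
Then every plan of size $K$ has $\TV(q,\Pi)\ge2/x_{K+1}$.
\end{lemma}

\begin{proof}
Order the boxes so that $|C_1|\le\cdots\le|C_K|$. Let $i$ be the largest index with $|C_i|\le x_i$, or $i=0$ if there is none. The first $i$ boxes cover a volume of at most $ix_i$. Outside them, \eqref{eq:q} gives $q\le\sum_{k>i}1/x_k\le2/x_{i+1}$. Hence $\Pi-q\ge2/x_{i+1}\ge2/x_{K+1}$ on a set of volume at least one.
\end{proof}

\begin{proof}[Proof of the theorem]
The letters $c,c'$ denote positive constants that depend only on $\Pi$ and may change from line to line. For each upper bound we choose radii $d_n\uparrow\infty$, and apply Theorem \ref{thm:exact} with $\gamma=1$, $B_n=[-d_n,d_n)^p$ and
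\[
f_0=\Pi\,1(\|\theta\|<d_0),\qquad f_n=\Pi\,1(d_{n-1}\le\|\theta\|<d_n).
\]
A line meets each of these shells in at most two intervals. In every case $V_1(f_0)<\infty$ and $\int f_n\le|B_n|V_1(f_n)$.

{\bf a) Log-concave targets.}
The case of bounded support is covered by Theorem \ref{thm:exact}. Otherwise, $\Phi$ is finite and tends to infinity. We claim that, for all large $R$ and all $t\ge1$,
\begin{equation}\label{eq:lc}
\Phi(tR)\ge\Phi(R)^{t/2},\qquad \big|\{\Pi\ge1/(2\Phi(R))\}\big|\ge cR.
\end{equation}
For the first inequality, let $U=-\log\Pi$ and $\|\theta\|\ge tR$. Convexity gives
\[
U(\theta)\ge tU(\theta/t)-(t-1)U(0)\ge t\{\log\Phi(R)-|U(0)|\},
\]
which suffices once $\log\Phi(R)\ge2|U(0)|$. For the second, the level set is convex and contains a point of norm at least $R$. For large $R$ it also contains a fixed ball around the origin. It therefore contains a cone with a base of fixed size and height at least $R$.

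Starting the sequence $(R_n)$ at a later term changes $\min\{n:R_n\ge1/\eps\}$ by a bounded amount. We may thus take $R_0$ as large as needed. Note that $R_{n+1}\ge4R_n$.

For the upper bound, let $d_n=(2p+2)R_n$. By \eqref{eq:lc}, $\sup f_n\le1/\Phi(d_{n-1})\le R_n^{-p-1}$ for $n\ge1$. Since $\Pi$ is unimodal on lines, $V_1(f_n)\le4\sup f_n$, and so $|B_n|V_1(f_n)\le c'/R_n$. Theorem \ref{thm:exact} gives error at most $c'/R_N$ with $K_0+N$ maps. A bounded increase of $N$ removes the factor $c'$.

For the lower bound, let $x_n=R_n^{1/2}$, so that $x_{n+1}\ge2x_n$. By \eqref{eq:lc} with $t=8$, we have $\Phi(R_n/8)\le R_{n+1}^{1/4}$. For large $R_0$, it follows that $1/\{2\Phi(R_n/8)\}\ge4/x_{n+1}$, and then
\[
|\{\Pi\ge4/x_{n+1}\}|\ge cx_n^2/8\ge nx_n+1,
\]
where the last step uses $x_n\ge2^nx_0$. By Lemma \ref{lem:lower}, a plan of size $K$ and error at most $\eps$ has $\eps\ge2R_{K+1}^{-1/2}\ge1/R_{K+1}$. Thus $\min\{n:R_n\ge1/\eps\}\le K+1$.

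{\bf b) Light tails.}
Let $\alpha=1+(p+1)/a$ and $d_n=(\alpha t_n)^{1/a}$, so that $\exp(-d_{n-1}^a)=t_n^{-\alpha}$. Counting at most four jumps and integrating the derivative, we obtain $V_1(f_n)\le(4+2d_n)At_n^{-\alpha}$. Hence $|B_n|V_1(f_n)\le c'/t_n$. Since $t_{n+1}\ge2t_n$, Theorem \ref{thm:exact} gives error at most $c'/t_N$ with $K_0+N$ maps. This proves the upper bound.

For $x>4A$, we have $|\{\Pi\ge4/x\}|\ge[\log\{x/(4A)\}]^{p/b}$. Let $x_n=t_{n+n_0}^{p/(2b)}$, so that $\log x_{n+1}=p\,t_{n+n_0}/(2b)$. If $n_0$ is large, then for all $n\ge0$ we have $x_{n+1}\ge2x_n$, $x_n\le t_{n+n_0+1}$, and
\[
|\{\Pi\ge4/x_{n+1}\}|\ge cx_n^2\ge nx_n+1 .
\]
Lemma \ref{lem:lower} gives $\eps\ge1/t_{K+n_0+2}$, and so $K\ge\log^*(1/\eps)-n_0-2$.

{\bf c) Polynomial tails.}
Put $\kappa=1+\nu/p$ and $d_n^p=\exp(\kappa^n+n)$. For $n\ge1$,
\[
V_1(f_n)\le4Ad_{n-1}^{-p\kappa}+A\int_\R\max(d_{n-1},|z|)^{-p\kappa-1}\mathrm dz\le c'd_{n-1}^{-p\kappa}.
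\]
Thus $|B_n|V_1(f_n)\le c'\exp\{-(\kappa-1)n\}$, which is summable. The mass outside $B_N$ is at most $c'd_N^{-\nu}\le c'\exp\{-(\kappa-1)\kappa^N\}$. Theorem \ref{thm:exact} now gives the upper bound.

For large $x$, we have $|\{\Pi\ge4/x\}|\ge cx^{1/\kappa}$. Let $x_n=\exp(\kappa^{n+n_0}-n-n_0)$. Then
\[
x_{n+1}^{1/\kappa}=x_n\exp\{(1-1/\kappa)(n+n_0)-1/\kappa\},
\]
so both conditions of Lemma \ref{lem:lower} hold for all $n\ge0$ when $n_0$ is large. We obtain $\eps\ge\exp(-\kappa^{K+1+n_0})$, which is the lower bound.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:uniform}}

\begin{proof}
Let $\sigma_n=6t_{n+n_0}$, where $n_0$ will be large and depend only on $A$. Put
\[
f_0=\Pi\,1(\|\theta\|_1<p\sigma_0),\qquad f_n=\Pi\,1(p\sigma_{n-1}\le\|\theta\|_1<p\sigma_n).
\]
In a grid of side $h$, the cubes that meet $\{\|\theta\|_1<p\sigma\}$ lie in the $\ell_1$ ball of radius $p(\sigma+h)$. This ball has volume $\{2p(\sigma+h)\}^p/p!$, so there are at most $\{2e(1+\sigma/h)\}^p$ such cubes.

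{\bf a) The tails.}
Let $n\ge1$. If $\sigma_n<p$, fold $f_n$ over at most $(4e)^p$ grid cubes of side $\sigma_n$. This case occurs for fewer than $p$ values of $n$. Otherwise, fold $f_n$ over one cube of side $2p\sigma_n$. In both cases the side is at most $2\sigma_n^2$, and the total volume is at most $(4e\sigma_n^2)^p$.

The supremum of $f_n$, and its variation on any axis-parallel segment within one cube, are at most
\[
(4+2\sigma_n^2)A^pe^{-p\sigma_{n-1}}\le3\sigma_n^2A^pt_{n+n_0}^{-6p}.
\]
So both the integral of the fold and its seminorm $V_1^Q$ are at most
\[
(12eA\sigma_n^4t_{n+n_0}^{-6})^p\le t_{n+n_0}^{-p},
\]
provided that $t_{n_0}\ge12e\cdot6^4A$. Also $\sum_{n>N}t_{n+n_0}^{-p}\le t_{N+n_0}^{-p}$ for $N\ge0$. In particular, $\int f_0\ge3/4$. The sum $r_1$ of the first $N$ folds uses at most $p(4e)^p+N$ maps, and Lemma \ref{lem:norm} gives $\|r_1\|_*\le2t_{n_0}^{-p}\le1/(8p)$.

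{\bf b) The bulk.}
Define the periodic functions
\[
g(\beta)=\sum_{z\in\mathbb Z^p}f_0(\beta+z),\qquad G(\beta)=\sum_{z\in\mathbb Z^p}\Pi(\beta+z).
\]
On $Q$, the function $g$ is the fold of $f_0$ over $J\le\{2e(1+\sigma_0)\}^p$ unit cubes, and $V_1^Q(g)\le3A^pJ$. Put $\Lambda=(3A)^p$ and $\delta=(5Ae^{-\sigma_0/2})^p<1$. For real $x$, we have $\sum_{z\in\mathbb Z}e^{-|x+z|}\le3$ and $\sum_{z\in\mathbb Z}e^{-|x+z|/2}\le5$. It follows that $0\le G\le\Lambda$, that $G$ is $\Lambda$-Lipschitz for the $\ell_1$ norm, and that $0\le G-g\le\delta$. Moreover $\int_QG=1$.

Draw $\xi_1,\ldots,\xi_H$ independently from $u_Q$, where $H=\lceil p(\Lambda/\delta)^2\log(4p\Lambda/\delta)\rceil$. For fixed $\beta$, Hoeffding's inequality gives
\[
\mathrm{pr}\Big\{\Big|H^{-1}\sum_iG(\beta+\xi_i)-1\Big|>\delta\Big\}\le2\exp(-2H\delta^2/\Lambda^2)\le2(4p\Lambda/\delta)^{-2p}.
\]
The cube $Q$ has an $\ell_1$ net of radius $\delta/\Lambda$ with at most $(2p\Lambda/\delta)^p$ points. By a union bound and the Lipschitz property, we can fix the $\xi_i$ so that the average is within $2\delta$ of one throughout $Q$.

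Let $r_0(\beta)=H^{-1}\sum_ig(\beta+\xi_i)$ on $Q$. Then $\int r_0=\int f_0$ and $\osc(r_0)\le6\delta$. A cyclic shift at most doubles $V_1^Q$, so $V_1^Q(r_0)\le6A^pJ$. By Lemma \ref{lem:norm},
\[
\|r_0\|_*\le24\{10eA^2(1+\sigma_0)e^{-\sigma_0/2}\}^{p/2}.
\]
Choose $n_0$ so that the expression in braces is at most $192^{-2}$. Then $\|r_0\|_*\le1/(8p)$ for every $p$. A cyclic shift of $Q$ consists of at most $2^p$ translations, so $f_0\to_{2^pHJ}r_0$.

{\bf c) The count.}
Apply Lemma \ref{lem:correct} and the three rules, as in the proof of Theorem \ref{thm:exact}. We obtain a plan with $r\ge1-t_{N+n_0}^{-p}\ge1-1/t_N$ on $Q$, whose size is at most
\[
(2p+1)2^pHJ+p(4e)^p+N .
\]
Since $\sigma_0$ depends only on $A$, the first two terms sum to at most $D^p$ for some $D=D(A)$. Taking $N=\log^*(1/\eps)$ completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:exponent}}

We use the following standard facts \citep{polyanskiy}. The divergence $\KL$ is convex. The divergence of a joint distribution from a product distribution is at least the sum of the divergences between their marginals. Mutual information is lower semicontinuous under weak convergence of the joint distribution.

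\begin{proof}
{\bf a) The bound for fixed $p$.}
By \eqref{eq:q},
\[
1-\TV(q,\Pi)=\int\min(\Pi,q)\le\sum_k\int\min(\Pi,u_{C_k})\le\sum_k\int\sqrt{\Pi u_{C_k}}\le K\rho(f)^p .
\]
For $S=(m,s)$, let $C_S=[m,m+s)$ and $\rho_S=\int\sqrt{fu_{C_S}}\le1$. This is continuous in $S$. By the Cauchy--Schwarz inequality, for every $x>0$,
\[
\rho_S^2\le\int_{C_S}f,\qquad \rho_S\le(2x/s)^{1/2}+\Big(\int_{|z|>x}f\Big)^{1/2}.
\]
The first bound tends to zero as $s\to0$, uniformly in $m$, and also as $|m|\to\infty$ with $s$ bounded. The second shows that $\rho_S\to0$ as $s\to\infty$, uniformly in $m$. Hence $\{S:\rho_S\ge c\}$ is compact in $\R\times(0,\infty)$ for every $c>0$, and the supremum $\rho(f)$ is attained. It equals one only if $f=u_{C_S}$ almost everywhere for some $S$.

{\bf b) The upper bound on the exponent.}
Suppose that $\mathcal R(f)<R'<R''$. Fix an admissible distribution of $(S,\theta,\beta)$ with both mutual informations below $R'$, and take $p$ independent copies. Let $\mathbf S$ collect the $p$ pairs; it specifies a location-scale map on $\R^p$. Let $\Pi_{\mathbf S}$ and $u_{\mathbf S}$ be the conditional densities of the vectors $\theta$ and $\beta$ given $\mathbf S$. They exist because the mutual informations are finite. Draw $K=\lceil e^{pR''}\rceil$ independent copies $\mathbf S_1,\ldots,\mathbf S_K$, and put
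\[
\hat\Pi=K^{-1}\sum_k\Pi_{\mathbf S_k},\qquad \hat u=K^{-1}\sum_ku_{\mathbf S_k}.
\]
Write $\Pi_{\mathbf S}=\Pi'_{\mathbf S}+\Pi''_{\mathbf S}$, where $\Pi'_{\mathbf S}=\Pi_{\mathbf S}1(\Pi_{\mathbf S}\le e^{pR'}\Pi)$. By the law of large numbers,
\[
\E\int\Pi''_{\mathbf S}=\mathrm{pr}\big[\log\{\Pi_{\mathbf S}(\theta)/\Pi(\theta)\}>pR'\big]\to0 .
\]
Since $\E\Pi_{\mathbf S}=\Pi$, we have $\E(\Pi'_{\mathbf S})^2\le e^{pR'}\Pi^2$ almost everywhere. Bounding the mean absolute deviation of $K^{-1}\sum_k\Pi'_{\mathbf S_k}$ by its standard deviation gives
\[
\E\int|\hat\Pi-\Pi|\le(e^{pR'}/K)^{1/2}+2\E\int\Pi''_{\mathbf S}\to0 .
\]
The same argument gives $\E\int|\hat u-u_Q|\to0$. For large $p$, we can therefore fix the $\mathbf S_k$ so that $\TV(\hat\Pi,\Pi)+\TV(\hat u,u_Q)\le\eps$.

Use the maps given by the $\mathbf S_k$, with weights $w_k=\Pi_{\mathbf S_k}/(K\hat\Pi)$, and $w_k=1/K$ where $\hat\Pi=0$. The resulting kernel from $\theta$ to $\beta$ takes $\hat\Pi$ to $\hat u$ and $\Pi$ to $r$. Thus $\TV(r,u_Q)\le\eps$. Letting $R''\downarrow\mathcal R(f)$ yields $\limsup p^{-1}\log K_p(\eps)\le\mathcal R(f)$.

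{\bf c) The lower bound on the exponent.}
Suppose that, along a sequence of dimensions, there are plans with $\TV(q,\Pi)\le\eps$ and $p^{-1}\log K\to R'<\infty$. Run the sampler, and accept its output with probability $\min\{1,\Pi(\theta)/q(\theta)\}$. The overall acceptance probability is at least $1-\eps$. Let $P$ be the distribution of $(k,\theta,\beta)$ given acceptance. Under $P$ we have $\theta=T_k(\beta)$, and the densities of $\theta$ and $\beta$ are at most $\Pi/(1-\eps)$ and $u_Q/(1-\eps)$. With $\eta=-\log(1-\eps)$,
\[
\KL(P_\theta\|\Pi)\le\eta,\qquad \E\,\KL(P_{\theta\mid k}\|\Pi)=I(k;\theta)+\KL(P_\theta\|\Pi)\le\log K+\eta .
\]
Let $j$ be an independent uniform index in $\{1,\ldots,p\}$, and let $S=(m_{k,j},s_{k,j})$ be the location and scale of $T_k$ in coordinate $j$. The product form of $\Pi$ and convexity give
\begin{equation}\label{eq:single}
\KL(P_{\theta_j}\|f)\le\eta/p,\qquad I(S;\theta_j)\le\E\,\KL(P_{\theta_j\mid S}\|f)\le(\log K+\eta)/p .
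\end{equation}
The same bounds hold for $\beta_j$, with $u_{[0,1)}$ in place of $f$.

Given $S$, the variable $\theta_j$ is an affine function of $\beta_j$, so $\KL(P_{\beta_j\mid S}\|u_{[0,1)})=\KL(P_{\theta_j\mid S}\|u_{C_S})$. By Jensen's inequality,
\[
\KL(P_{\theta_j\mid S}\|f)+\KL(P_{\theta_j\mid S}\|u_{C_S})\ge-2\log\rho_S .
\]
Hence $\E(-\log\rho_S)\le(\log K+\eta)/p$, which is bounded along the sequence. By Markov's inequality and the compactness found in a), the distributions of $S$ are tight in $\R\times(0,\infty)$. By \eqref{eq:single} and Pinsker's inequality, the distributions of $\theta_j$ and $\beta_j$ converge to $f$ and to the uniform.

Take a weak limit of $(S,\theta_j,\beta_j)$ along a subsequence. The condition $\theta=s\beta+m$ is closed, so the limit is admissible in the definition of $\mathcal R(f)$. By \eqref{eq:single} and lower semicontinuity, both of its mutual informations are at most $R'$. Therefore $\mathcal R(f)\le R'$.
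\end{proof}

\subsection*{Proof of Theorem \ref{thm:logistic}}

\begin{proof}
Divide $B=[-\ell h/2,\ell h/2)^p$ into cubes $C_k$ of side $h$, with centers $z_k$ and maps $T_k$. Consider the logistic weights
\[
w_k(\theta)\propto\exp\{\lambda(z_k^{\rm T}\theta-\|z_k\|_2^2/2)\}.
\]
As $\lambda\to\infty$, they converge almost everywhere to the indicators of the Voronoi cells of the $z_k$. By dominated convergence, $r$ converges in $L^1$ to a density $r_\infty$. Each cube lies in the cell of its center, so $r_\infty=h^p\sum_k\Pi\circ T_k$ almost everywhere on $Q$.

Let $o$ be the lower corner of $B$, and put $G(\beta)=h^p\sum_{z\in\mathbb Z^p}\Pi\{o+h(z+\beta)\}$. Then $G\ge r_\infty$ almost everywhere on $Q$, and $\int_Q(G-r_\infty)=\mathrm{pr}(\theta\notin B)$. So for large $\lambda$,
\begin{equation}\label{eq:logistic}
\TV(r,u_Q)\le\mathrm{pr}(\theta\notin B)+\int_Q|G-1|+\delta .
\end{equation}
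Since $G$ is periodic with mean one,
\[
\int_Q|G-1|\le\int_Q\int_Q|G(\beta)-G(\beta+z)|\,\mathrm d\beta\,\mathrm dz\le\omega(h).
\]
This proves the first claim.

With $h=\ell^{-1/2}$ and $\delta=e^{-\ell}$, the bound tends to zero as $\ell\to\infty$. Choose a subsequence with summable errors. Along it, $\sum\int|q-\Pi|<\infty$, so $q\to\Pi$ almost everywhere. Duplicating a component and halving its $b_k$ changes neither $r$ nor $q$, and this fills in the intermediate sizes.

For a finite normal mixture, the Fourier coefficient of $G$ at $z\in\mathbb Z^p$ has the same modulus as the characteristic function of $\Pi$ at $2\pi z/h$. It is therefore at most $\exp(-c\|z\|_2^2/h^2)$. With the same $h$ and $\delta$, each term of \eqref{eq:logistic} is at most $c'e^{-c\ell}$ for suitable constants. Take $\ell=\lfloor K^{1/p}\rfloor$.
\end{proof}

\end{document}
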